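\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\del}{\partial}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar x}

\begin{document}
\begin{center}
{\large\sc Upper semismooth functions sharing a subgradient selection\\
with all their nonexpansive perturbations}
\medskip\\
Claude. Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
Consider the lower semicontinuous functions with convex domain which, along the segments of their domain, are strictly upper semismooth and have radial subderivatives less than $+\infty$. Lassonde showed that they are determined by their subdifferential. We ask how much of the subdifferential is needed. In every infinite-dimensional Banach space we construct such a function $f$, continuous and quadratic on a nontrivial compact convex domain, whose Clarke subdifferential contains balls of every radius wherever it is nonempty. One map then selects a Clarke subgradient of $f+h$, wherever there is one, for all nonexpansive $h$ at once. In the other direction, two functions of the class differ by a constant on the domain of the first if, at each point where the first has finite slope $t$, they share a subgradient of norm at most $\Theta(t)$, where $\Theta$ is nondecreasing and $\int^\infty dt/\Theta(t)=\infty$. In spaces containing $C[0,1]$, this integral condition is optimal for every subdifferential.

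\section{Introduction}

Rockafellar \cite{Roc82} pointed out that a subgradient method usually has access to one subgradient at each point, and not to the whole subdifferential. He also observed that even the whole Clarke subdifferential $\del_C f$ may fail to identify a Lipschitz function. Borwein, Moors and Wang \cite{BMW01} showed that this failure is typical: a generic nonexpansive function has the dual unit ball as its Clarke subdifferential at every point. Starting from these two observations, Lassonde \cite{Las17} introduced upper semismooth functions and proved that they escape the pathology. The following is a special case of his result.

{\small
\begin{quote}
\textbf{Theorem} (\cite[Theorem 11]{Las17}).
{\it Let $f,g$ be proper lower semicontinuous functions on a Banach space, with $\dom g$ convex. Assume that, along every segment of $\dom g$, the function $g$ is continuous, is strictly upper semismooth and has finite radial subderivatives. If $\del f(x)\subset\del g(x)$ for all $x\in\dom f$, then $f-g$ is constant on $\dom f$.}
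\end{quote}
}

\noindent
Here $\del$ is any of the usual subdifferentials, on a space suited to it. The theorem responds to Rockafellar's second observation, but its hypothesis involves every subgradient of $f$. His first observation leads one to ask how far the inclusion can be weakened when both functions are upper semismooth.

We show that a form of the pathology returns as soon as part of the subdifferential is withheld. Every infinite-dimensional Banach space carries a function $f$, continuous and quadratic on a nontrivial compact convex domain, such that $\del_C f(x)$ is either empty or contains balls of every radius (Theorem~\ref{everyspace}). The theorem above applies to $f$, and to $f+h$ for every convex nonexpansive $h$. Nevertheless, the maps $\del_C(f+h)$, for \emph{all} nonexpansive $h$, have the same domain, and at each point of it their values have arbitrarily large balls in common. The same holds for the limiting subdifferential in Asplund spaces.

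We also find how short a common subgradient must be to restore determination, within the class of strictly upper semismooth functions of Definition~\ref{class}. If its norm is at most $\Theta(t)$ at points of slope $t$, with $\Theta$ nondecreasing, then the condition
\begin{equation}\label{div}
\int_0^\infty\frac{dt}{\Theta(t)}=\infty
\end{equation}
is sufficient in every Banach space (Theorem~\ref{positive}). If \eqref{div} fails, then every space containing $C[0,1]$ carries a quadratic function that shares a selection of this growth with all its nonexpansive perturbations, for all subdifferentials simultaneously (Theorem~\ref{sharp}). In these spaces, growth $t\log t$ is therefore allowed and growth $t(\log t)^{1+\eps}$ is not.

Earlier results on determination by one subgradient are positive, and rest on convexity or on Lipschitz continuity. In a Hilbert space, a maximal monotone operator is determined by its selection of minimal norm \cite[Chapter II]{Bre73}. Two functions whose Moreau--Rockafellar subdifferentials meet at every point of a convex set differ by a constant there; see \cite{Koc10,BMR10} and \cite[Corollary 3]{HM12}, and \cite{GN18} for polygonally connected sets. The essentially smooth Lipschitz functions of Borwein and Moors \cite{BM97} are determined by any densely defined selection of their Clarke subdifferential. The sequel \cite{Las18} of \cite{Las17} enlarges the classes of determined functions, but still works with whole subdifferentials.

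Our domain is obtained by forming spaces of probability measures repeatedly and linking them by barycentre maps. Such iterations occur in topology \cite{Fed90}, and the resulting set has dense extreme points, like Poulsen's simplex \cite{Pou61}. Our function penalizes the dispersion of each measure by a variant of Gini's mean difference. This is smooth along segments, but so steep in the ambient norm that subgradients exist only at certain extreme points. Section~\ref{prelim} collects the tools, Section~\ref{family} gives the construction, and Section~\ref{main} contains the main theorems.

\section{Subderivatives, subdifferentials and slopes}\label{prelim}

Throughout, $X$ is a real Banach space, $B_{X^*}$ is the closed unit ball of its dual, and $\lip h$ is the Lipschitz constant of $h$. Let $f:X\to{]}{-\infty},+\infty]$ be proper and lower semicontinuous (lsc), and let $\xb\in\dom f$. Its radial subderivative, its Clarke--Rockafellar subderivative and its slope are
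\begin{gather*}
f^r(\xb;u):=\liminf_{t\searrow0}\frac{f(\xb+tu)-f(\xb)}t,\\
f^\uparrow(\xb;u):=\sup_{\delta>0}\limsup_{\substack{t\searrow0\\(x,f(x))\to(\xb,f(\xb))}}\ \inf_{\|u'-u\|\le\delta}\frac{f(x+tu')-f(x)}t,\\
|\nabla f|(\xb):=\limsup_{x\to\xb,\ x\ne\xb}\frac{(f(\xb)-f(x))_+}{\|x-\xb\|}.
\end{gather*}
The Clarke subdifferential $\del_Cf(\xb)$ consists of the $x^*\in X^*$ with $x^*\le f^\uparrow(\xb;\cdot)$. The Moreau--Rockafellar subdifferential $\del_{MR}f(\xb)$ consists of the $x^*$ with $f(x)\ge f(\xb)+\la x^*,x-\xb\ra$ for all $x$. Allowing an error $o(\|x-\xb\|)$ in this inequality gives the Fr\'echet subdifferential $\del_Ff(\xb)$.

By a \emph{subdifferential} we mean any operator $\del$ with $\del_{MR}\subset\del\subset\del_C$. This covers those of \cite{Las17}. We call $\del$ \emph{closed} if $x^*\in\del f(\xb)$ whenever there are local minimizers $v_n$ of $f-x^*$ with $(v_n,f(v_n))\to(\xb,f(\xb))$. The Clarke subdifferential is closed: test the upper limit defining $f^\uparrow$ at the points $v_n$, with $t$ small enough. The limiting Fr\'echet subdifferential on an Asplund space and the limiting proximal subdifferential on a Hilbert space are closed by their definitions.

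\begin{defn}\label{class}
Following \cite{Las17}, $f$ is \emph{strictly upper semismooth} at $\xb$ in the direction $u$ if
$$
\inf_{\alpha\ge0}\ \limsup_{x\to\xb,\ x\in\dom f}f^r(x;u+\alpha(\xb-x))\le f^r(\xb;u),
$$
where $x=\xb$ is allowed in the upper limit. We write $\U(X)$ for the class of proper lsc $f$ with convex domain such that, for all distinct $\xb,y\in\dom f$, one has $f^r(\xb;y-\xb)<+\infty$ and $f$ is strictly upper semismooth at $\xb$ in the direction $y-\xb$.
\end{defn}

Both conditions are unchanged when the direction is multiplied by a positive number, so $\U(X)$ is the class $\mathrm{Lsc}^{\natural\natural}(X)$ of \cite{Las18}. We use two known facts about it.

\begin{theorem}[Lassonde]\label{known}
Let $f\in\U(X)$.

{\rm(a)} {\rm\cite[Theorem 9\,(b)]{Las17}} If $\xb,y\in\dom f$ are distinct and $u$ is a positive multiple of $y-\xb$, then
$$
f^r(\xb;u)=\inf_{\alpha\ge0}\limsup_{x\to\xb}\ \sup_{x^*\in\del_Cf(x)}\la x^*,u+\alpha(\xb-x)\ra .
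$$

{\rm(b)} {\rm\cite[Proposition 4.1]{Las18}} The restriction of $f$ to a segment $[a,b]\subset\dom f$ is continuous, and is locally Lipschitz on ${]}a,b{[}$.
\end{theorem}

\begin{defn}
A function $f$ is \emph{quadratic} if its domain $K$ is compact, convex and has more than one point, and if $f(x)=A(x,x)$ on $K$ for some continuous $A:K\times K\to\R$ that is affine in each variable.
\end{defn}

\begin{proposition}[Quadratic functions are strictly upper semismooth]\label{quad}
If $f$ is quadratic and $h:X\to\R$ is convex and Lipschitz, then $f+h\in\U(X)$, and $(f+h)^r(x;y-x)$ is finite for all $x,y\in K$.
\end{proposition}

\begin{proof}
For $x,y\in K$,
$$
(f+h)^r(x;y-x)=A(x,y)+A(y,x)-2A(x,x)+h^r(x;y-x).
$$
This is finite. It is upper semicontinuous in $x$, because the last term is an infimum of continuous difference quotients. It remains to take $\alpha=1$ in Definition~\ref{class}.
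\end{proof}

From now on, a \emph{growth function} is a nondecreasing map $\Theta:[0,\infty{[}\to{]}0,\infty{[}$.

\begin{proposition}[Nearby points of moderate slope]\label{moderate}
Let $f$ be proper and lsc, let $\xb\in\dom f$, and let $\Theta$ be a growth function satisfying \eqref{div}. There are points $x_n\to\xb$ of finite slope such that $f(x_n)\le f(\xb)+1$ and $\Theta(|\nabla f|(x_n))\,\|x_n-\xb\|\to0$.
\end{proposition}

\begin{proof}
Let $W$ be a closed ball centred at $\xb$ on which $f$ is bounded below. The numbers $b_n:=\inf_W(f+2^n\|\cdot-\xb\|)$ are nondecreasing and at most $f(\xb)$. Ekeland's principle gives a point $x_n$ that minimizes $f+2^n\|\cdot-\xb\|+2^n\|\cdot-x_n\|$ on $W$ and satisfies
$$
f(x_n)+2^n\|x_n-\xb\|\le b_n+2^{-n}.
$$
Subtracting the inequality $f(x_n)+2^{n-1}\|x_n-\xb\|\ge b_{n-1}$, we get
$$
2^{n-1}\|x_n-\xb\|\le b_n-b_{n-1}+2^{-n}.
$$
Hence $\sum2^n\|x_n-\xb\|<\infty$. For large $n$, the point $x_n$ is interior to $W$, so $|\nabla f|(x_n)\le2^{n+1}$. By \eqref{div}, $\sum2^n/\Theta(2^{n+1})=\infty$. Comparing the two series, we see that $\Theta(2^{n+1})\|x_n-\xb\|\to0$ along a subsequence.
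\end{proof}

\section{A family of quadratic functions}\label{family}

\noindent\textbf{The domain.}
We define compact convex sets $K_m$ of diameter $1$, lying in the unit balls of separable Banach spaces $(Z_m,|\cdot|)$. Start with $K_0:=[0,1]$ and $Z_0:=\R$. Given $K_{m-1}$, put
$$
Q_m:=K_{m-1}\times[0,1],
$$
and equip $Z_{m-1}\times\R$ with the maximum norm. A point of $Q_m$ is always written $w=(y,r)$. Give the space $\Lip(Q_m)$ the norm $\max\{\sup|\theta|,\lip\theta\}$. Let $K_m$ be the set of Borel probability measures on $Q_m$, and let $Z_m$ be its closed linear span in $\Lip(Q_m)^*$. Since $Q_m$ has diameter $1$, the norm of $Z_m$ induces on $K_m$ the Kantorovich distance
$$
|\mu-\nu|=\sup\Big\{\int\theta\,d(\mu-\nu):\lip\theta\le1\Big\}.
$$
This distance metrizes the weak$^*$ topology, so $K_m$ is compact. For a Dirac measure $\delta_{w_0}$,
\begin{equation}\label{dirac}
|\mu-\delta_{w_0}|=\int|w-w_0|\,d\mu(w).
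\end{equation}
Define $\pi_m:K_m\to K_{m-1}$ and $\iota_m:K_{m-1}\to K_m$ by
$$
\pi_m\mu:=\int y\,d\mu(y,r),\qquad \iota_my:=\delta_{(y,0)}.
$$
The map $\pi_m$ is affine, and testing with functionals of norm one shows that it is nonexpansive. The map $\iota_m$ is an isometry, and $\pi_m\iota_m$ is the identity.

Fix weights satisfying
\begin{equation}\label{weights}
1=\lambda_0\ge\lambda_1\ge\dots>0,\qquad\sum_{m\ge1}2^m\lambda_m\le1 .
\end{equation}
Let $Z$ be the separable Banach space of sequences $z=(z_m)_{m\ge0}$ with $z_m\in Z_m$ and $\lambda_m|z_m|\to0$, normed by $\|z\|_Z:=\sup_m\lambda_m|z_m|$. Put
\begin{gather*}
K:=\Big\{x\in\prod_{m\ge0}K_m:\pi_mx_m=x_{m-1}\text{ for all }m\ge1\Big\},\\
E_m:=\{x\in K:x_j=\iota_jx_{j-1}\text{ for all }j>m\},\qquad D:=\bigcup_{m\ge0}E_m .
\end{gather*}
The set $K$ is compact and convex in $Z$, and the $E_m$ form an increasing sequence of compact sets. Each element of $K_m$ is the $m$-th coordinate of exactly one point of $E_m$. For $x\in K$, let $R_mx$ be the point of $E_m$ with $m$-th coordinate $x_m$. Then $\|x-R_mx\|_Z\le\lambda_{m+1}$, so $D$ is dense in $K$. Since the $\pi_j$ are nonexpansive and the $\iota_j$ are isometric, we have, for $m\ge1$ and $x,x'\in E_m$,
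\begin{equation}\label{dist}
\|x-x'\|_Z\le\max\{|x_{m-1}-x'_{m-1}|,\ \lambda_m|x_m-x'_m|\}\le|x_m-x'_m|.
\end{equation}

\medbreak\noindent\textbf{The function.}
For $m\ge1$, let $\omega_m:[0,1]\to[0,2]$ and $\Phi_m:Q_m\to[0,5]$ be continuous functions such that
\begin{equation}\label{data}
\begin{gathered}
\omega_m(0)=0,\qquad\Phi_m(y,0)=0,\\
t\mapsto\omega_m(t)-t\ \text{ and }\ r\mapsto\Phi_m(y,r)-r\ \text{ are nondecreasing.}
\end{gathered}
\end{equation}
For $x,x'\in K$, put
$$
a_m(x,x'):=\iint\big(\omega_m(|w-w'|)+\Phi_m(w)\big)\,dx_m(w)\,dx'_m(w'),\qquad q_m(x):=a_m(x,x),
$$
and
\begin{equation}\label{deff}
f(x):=\sum_{m\ge1}2^m\lambda_m\,q_m(x).
\end{equation}
The partial sum $A_m:=\sum_{1\le j\le m}2^j\lambda_ja_j$ depends only on $(x_m,x'_m)$. We regard it as a function on $K_m\times K_m$, where it is continuous and affine in each variable. We set $A_0:=0$.

Finally, let $T:Z\to X$ be a linear operator with $\|T\|\le1$ that is injective on $K$. Its restriction to $K$ is an affine homeomorphism onto $T(K)$. We identify $K$ with $T(K)$, so that $\|x-x'\|\le\|x-x'\|_Z$ on $K$, and we set $f:=+\infty$ on $X\setminus K$. Since $0\le a_m\le7$, the sums $A_m$ converge uniformly on $K\times K$. Thus $f$ is quadratic on $X$.

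\begin{proposition}[No subgradients outside $D$]\label{steep}
For every such choice of $\lambda_m$, $\omega_m$, $\Phi_m$ and $T$, the following hold.

{\rm(a)} $f(x)\ge f(R_mx)+2^{m+1}\|x-R_mx\|$ for all $x\in K$ and $m\ge0$.

{\rm(b)} $|\nabla f|(x)\ge2^m$ for all $m\ge1$ and $x\in K\setminus E_{m-1}$.

{\rm(c)} $\del_C(f+h)(x)=\emptyset$ for all $x\in K\setminus D$ and all Lipschitz $h:X\to\R$.
\end{proposition}

\begin{proof}
(a) Since $x_{j-1}=\pi_jx_j$, convexity of the norm gives
\begin{equation}\label{jensen}
\int|y-x_{j-1}|\,dx_j\le\iint|y-y'|\,dx_j\,dx_j .
\end{equation}
By \eqref{data}, $\omega_j(t)\ge t$ and $\Phi_j(y,r)\ge r$. Hence \eqref{dirac} and \eqref{jensen} yield $|x_j-\iota_jx_{j-1}|\le q_j(x)$, and \eqref{dist} yields $\|R_jx-R_{j-1}x\|\le\lambda_jq_j(x)$. Moreover, $q_j(R_mx)$ equals $q_j(x)$ for $j\le m$ and vanishes for $j>m$. Therefore
$$
2^{m+1}\|x-R_mx\|\le\sum_{j>m}2^j\lambda_jq_j(x)=f(x)-f(R_mx).
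$$

(b) If $x\notin D$, then $R_nx\ne x$ for all $n$ and $R_nx\to x$, so $|\nabla f|(x)=\infty$ by (a). Otherwise $x\in E_n\setminus E_{n-1}$ for some $n\ge m$. Put $\mu:=x_n$, so that $\mu\ne\iota_nx_{n-1}$. For $0<t<1$, define $\chi_t:Q_n\to Q_n$ by
$$
\chi_t(y,r):=\begin{cases}(y,(1-t)r)&\text{if }\int r\,d\mu>0,\\
((1-t)y+tx_{n-1},0)&\text{if }\int r\,d\mu=0.\end{cases}
$$
The number $I_t:=\int|w-\chi_tw|\,d\mu$ is positive and tends to $0$ with $t$. Let $x^t\in E_n$ be the point whose $n$-th coordinate is the image of $\mu$ under $\chi_t$. In both cases $x^t_{n-1}=x_{n-1}$ and $|x^t_n-x_n|\le I_t$. So $\|x^t-x\|\le\lambda_nI_t$ by \eqref{dist}.

We claim that $q_n(x)-q_n(x^t)\ge I_t$. In the first case, $\chi_t$ is nonexpansive, so the term in $\omega_n$ does not increase. By \eqref{data}, the term in $\Phi_n$ decreases by at least $t\int r\,d\mu=I_t$. In the second case, $\mu$ is carried by $\{r=0\}$ and the term in $\Phi_n$ remains zero. By \eqref{data}, the term in $\omega_n$ decreases by at least $t\iint|y-y'|\,d\mu\,d\mu$, which is at least $I_t$ by \eqref{jensen}.

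Thus $f(x)-f(x^t)\ge2^n\lambda_nI_t>0$. Letting $t\searrow0$ gives $|\nabla f|(x)\ge2^n$.

(c) Let $g:=f+h$, $\xb\in K\setminus D$ and $M>0$. Since each $E_m$ is closed, (b) provides $\rho>0$ such that $|\nabla g|>M$ at all points of $K$ within distance $2\rho$ of $\xb$. Let $x\in K$ with $\|x-\xb\|\le\rho$, and let $t,\delta>0$ with $t\delta\le\rho$. Minimize $g+M\|\cdot-x\|$ over the compact set of points of $K$ within distance $t\delta$ of $x$. A minimizer $x'$ with $\|x'-x\|<t\delta$ would have $|\nabla g|(x')\le M$. Hence $\|x'-x\|=t\delta$ and $g(x')\le g(x)-Mt\delta$, so
$$
\inf_{\|u'\|\le\delta}\frac{g(x+tu')-g(x)}t\le-M\delta .
$$
As $M$ is arbitrary, the upper limit in the definition of $g^\uparrow(\xb;0)$ is $-\infty$ for every $\delta$. So $g^\uparrow(\xb;0)=-\infty$ and $\del_Cg(\xb)=\emptyset$.
\end{proof}

\section{Determination by a selection of the subdifferential}\label{main}

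We begin with two situations in which one common subgradient is enough. We state the result for $\del_C$, which gives the weakest hypothesis.

\begin{theorem}[Determination by one subgradient]\label{positive}
Let $X$ be a Banach space and $f,g\in\U(X)$. Then $f-g$ is constant on $\dom f$ in each of the following cases.

{\rm(a)} For some growth function $\Theta$ satisfying \eqref{div} and some $C>0$, the set $\del_Cf(x)\cap\del_Cg(x)$ contains an element of norm at most $C\,\Theta(|\nabla f|(x))$ at every $x\in\dom f$ with $|\nabla f|(x)<\infty$.

{\rm(b)} The two functions have the same domain, this domain has nonempty interior in its closed affine hull, and $\del_Cf(x)\cap\del_Cg(x)\ne\emptyset$ on a dense subset of it.
\end{theorem}

\begin{proof}
\textit{First step.}
Call $\xb$ \emph{good} if there are $x_n\to\xb$ and $x_n^*\in\del_Cf(x_n)\cap\del_Cg(x_n)$ such that $\beta_n:=\la x_n^*,x_n-\xb\ra\to0$. Let $a,b\in\dom f\cap\dom g$ be distinct, and suppose that every point of ${]}a,b{[}$ is good. At such a point $\xb$, Theorem~\ref{known}\,(a) in the directions $u:=b-a$ and $-u$ gives
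$$
-f^r(\xb;-u)\le\liminf_n\la x_n^*,u\ra\le\limsup_n\la x_n^*,u\ra\le f^r(\xb;u).
$$
The same inequalities hold for $g$, with the same sequence. So the restrictions of $f$ and $g$ to ${]}a,b{[}$ have equal derivatives wherever both are differentiable. By Theorem~\ref{known}\,(b), $f(b)-g(b)=f(a)-g(a)$.

\textit{Second step: case} (a).
By Proposition~\ref{moderate}, every $\xb\in\dom f$ is good. Hence $f-g$ is constant on $\dom f\cap\dom g$. The points $x_n$ of that proposition lie in this intersection and $f(x_n)$ is bounded above, so $g(x_n)$ is bounded above. Since $g$ is lsc, $\xb\in\dom g$. Thus $\dom f\subset\dom g$, and the conclusion follows.

\textit{Third step: case} (b).
Let $V$ be the closed subspace parallel to the closed affine hull of the domain, and let $\xb$ be a relative interior point. Take any $x_n\to\xb$ with common subgradients $x_n^*$. By Theorem~\ref{known}\,(a), for each $u\in V$ there is $\alpha\ge0$ such that $\sup_n(\la x_n^*,u\ra-\alpha\beta_n)<\infty$. So the functionals $x_n^*/(1+|\beta_n|)$ are pointwise bounded on $V$. By the Banach--Steinhaus theorem, the norms $N_n$ of $x_n^*|_V$ satisfy
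$$
N_n\le C'(1+|\beta_n|)\le C'(1+N_n\|x_n-\xb\|)
$$
for some $C'$. Hence $(N_n)$ is bounded, $\beta_n\to0$, and $\xb$ is good. Apply the first step with $a$ in the relative interior and $b$ arbitrary in the domain.
\end{proof}

\begin{remark}
(a) The inclusion $\del_Cf\subset\del_Cg$ implies hypothesis (a) with $\Theta(t)=1+t$. Indeed, a point $x$ of slope $t$ is a local minimizer of $f+(1+t)\|\cdot-x\|$, and Clarke's sum rule applies. In contrast with \cite{Las17}, a regularity assumption is now needed on both functions: a generic nonexpansive function shares the subgradient $0$ with the zero function everywhere.

(b) For locally Lipschitz regular functions, case (b) belongs to the theory of \cite{BM97}. We include it to show that the examples below need infinite dimension and a domain without relative interior.
\end{remark}

Without a restriction such as (a) or (b), even very large common parts of the subdifferentials say nothing about the difference of the functions.

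\begin{theorem}[A selection shared by all perturbations]\label{everyspace}
Let $X$ be an infinite-dimensional Banach space. There are a quadratic function $f$ on $X$, a dense subset $D$ of $\dom f$, and maps $s_L:D\to X^*$ for $L>0$, with the following property. For every closed subdifferential $\del$ and every $h:X\to\R$ with $\lip h\le L$, one has $\dom\del(f+h)=D$ and
$$
s_L(x)+(L-\lip h)B_{X^*}\subset\del(f+h)(x)\quad\text{for all }x\in D.
$$
\end{theorem}

\begin{proof}
We use the construction of Section~\ref{family} with $\lambda_m:=4^{-m}$.

\smallbreak
\textit{First step: the operator $T$.}
For each $m\ge1$, choose a countable family $\mathcal G_m\subset\Lip(Q_m)$ that is uniformly dense in $C(Q_m)$. Include in it the function $(y,r)\mapsto r$ and the functions $(|\cdot-w_1|-p)_+$, for $p>0$ rational and $w_1$ in a countable dense subset of $Q_m$. Each $\theta\in\mathcal G_m$ defines the element $z\mapsto\la z_m,\theta\ra$ of $Z^*$. Multiply these elements by positive numbers so that their norms are at most $1$, and list them all as $(z_k^*)_{k\ge1}$. Let $(e_k)$ be a normalized basic sequence in $X$, and put
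$$
Tz:=\sum_{k\ge1}2^{-k}\la z_k^*,z\ra e_k .
$$
Then $\|T\|\le1$. The coefficient functionals of $(e_k)$ extend to $X$. Hence, for every $\theta$ in the linear span of $\mathcal G_m$, the map $x\mapsto\int\theta\,dx_m$ on $K$ has the form $x\mapsto\la x^*,Tx\ra$ with $x^*\in X^*$. In particular, $T$ is injective on $K$.

\smallbreak
\textit{Second step: the functions $\omega_m$ and $\Phi_m$.}
Suppose they have been chosen for all indices less than $m$. Since $A_{m-1}$ is uniformly continuous, there is a continuous, concave, nondecreasing function $\sigma_m$ on $[0,1]$, with $\sigma_m(0)=0$ and $\sigma_m(t)\ge t$, such that
\begin{equation}\label{modulus}
|A_{m-1}(y,y')-A_{m-1}(c,c)|\le\sigma_m(|y-c|)+\sigma_m(|y'-c|)\quad(y,y',c\in K_{m-1}).
\end{equation}
Let $(c_k)_{k\ge1}$ be a dense sequence of distinct points of $K_{m-1}$, and let $H:=\{0,1,\frac12,\frac13,\dots\}$. Define
\begin{align*}
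\omega_m(t)&:=t+\min\{1,\sqrt{\sigma_m(t)}\},\\
\phi_m(y)&:=\sum_{k\ge1}2^{-k}\,\omega_m\big(\dist(y,\{c_1,\dots,c_k\})\big),\\
\Phi_m(y,r)&:=r\,(2+\phi_m(y))+\dist(r,H).
\end{align*}
Then $\omega_m$ and $\phi_m$ take values in $[0,2]$, $\Phi_m$ takes values in $[0,5]$, and \eqref{data} holds. The function $\omega_m$ is concave, and $t\le\sigma_m(t)=o(\omega_m(t))$ as $t\searrow0$.

The function $\phi_m$ is of Takagi--van der Waerden type; the cusps of such functions are studied in \cite{GS11,FG18}. We need two properties:
\begin{equation}\label{takagi}
|\phi_m(y)-\phi_m(y')|\le\omega_m(|y-y'|),\qquad
\lim_{y\to c_k}\frac{\phi_m(y)-\phi_m(c_k)}{\sigma_m(|y-c_k|)}=+\infty .
\end{equation}
The first holds because $\omega_m$ is nondecreasing and subadditive. For the second, consider the series near $c_k$. Its terms of index less than $k$ are Lipschitz there, since $\omega_m$ is Lipschitz away from $0$. The $k$-th term equals $2^{-k}\omega_m(|y-c_k|)$. The later terms are nonnegative and vanish at $c_k$. This proves \eqref{takagi}.

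Let $f$ be given by \eqref{deff}.

\smallbreak
\textit{Third step: a lower estimate.}
Fix $\xb\in D$ and $L>0$. Choose $m\ge1$ with $\xb\in E_{m-1}$ and $2^m\ge2L$. We drop the index $m$ from $\sigma,\omega,\phi,\Phi$, and put
$$
\tau(t):=2^{m+1}(\sigma(t)+Lt).
$$
Let $w_0=(c,\eps)\in Q_m$, and let $v\in E_m$ be the point with $v_m=\delta_{w_0}$. We claim that every $x\in K$ satisfies, with $\mu:=x_m$,
\begin{multline}\label{basic}
2^m\big(f(x)-f(v)-L\|x-v\|\big)\ge\iint\omega(|w-w'|)\,d\mu\,d\mu\\
+\int\Big(\Phi(w)-\Phi(w_0)-\tfrac12|r-\eps|-\tau(|y-c|)\Big)\,d\mu .
\end{multline}
By Proposition~\ref{steep}\,(a), the left-hand side does not increase when $x$ is replaced by $R_mx$. So we may assume $x\in E_m$. By \eqref{dirac} and \eqref{dist},
$$
\|x-v\|\le\int\big(2|y-c|+4^{-m}|r-\eps|\big)\,d\mu .
$$
Since $A_{m-1}$ is continuous and affine in each variable, $A_{m-1}(x_{m-1},x_{m-1})=\iint A_{m-1}(y,y')\,d\mu\,d\mu$. So \eqref{modulus} gives
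$$
f(x)-f(v)\ge-2\int\sigma(|y-c|)\,d\mu+2^{-m}\big(q_m(x)-\Phi(w_0)\big).
$$
These two estimates prove \eqref{basic}, because $2^{-m}L\le\frac12$.

\smallbreak
\textit{Fourth step: the selection.}
Put $\bar y:=\xb_{m-1}$ and $\bar w:=(\bar y,0)$, so that $\xb_m=\delta_{\bar w}$. Choose $\rho\in{]}0,\frac12]$ such that
\begin{equation}\label{rho}
3t+\tau(t)\le\tfrac14\,\omega(t)\quad\text{for }0\le t\le2\rho .
\end{equation}
Choose a multiple $\theta\ge0$ of a member of $\mathcal G_m$ that vanishes near $\bar w$ and satisfies $\theta(w)\ge3+\tau(1)$ whenever $|w-\bar w|\ge\rho$. Put $\kappa:=2+\phi(\bar y)$. By the first step, there is $s=s_L(\xb)\in X^*$ with
$$
\la s,x\ra=2^{-m}\int(\kappa r-\theta(w))\,dx_m(w)\quad\text{for all }x\in K .
$$

Now take $w_0=(c,\eps)$, with $c$ one of the $c_k$ and $\eps\in H\cap{]}0,\frac14]$, so close to $\bar w$ that
$$
|w_0-\bar w|\le\rho,\qquad\theta(w_0)=0,\qquad|\phi(c)-\phi(\bar y)|<\tfrac12 .
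$$
Such points $w_0$ exist arbitrarily close to $\bar w$. We show that the corresponding $v$ satisfies
\begin{equation}\label{local}
f(x)\ge f(v)+\la s,x-v\ra+L\|x-v\|\quad\text{for all $x$ near $v$.}
\end{equation}
The last integrand in \eqref{basic} equals $\kappa(r-\eps)+\Psi(w)$, where
\begin{multline*}
\Psi(w):=\Big[\dist(r,H)+(r-\eps)(\phi(y)-\phi(\bar y))-\tfrac12|r-\eps|\Big]\\
+\Big[\eps(\phi(y)-\phi(c))-\tau(|y-c|)\Big].
\end{multline*}
Also, $2^m\la s,x-v\ra=\int(\kappa(r-\eps)-\theta)\,d\mu$. It is therefore enough to prove that
\begin{equation}\label{goal}
\iint\omega(|w-w'|)\,d\mu\,d\mu+\int(\Psi+\theta)\,d\mu\ge0
\end{equation}
for all $\mu\in K_m$ near $\delta_{w_0}$.

Both brackets in $\Psi$ are nonnegative near $w_0$. For the first, this holds because $\dist(r,H)=|r-\eps|$ and $|\phi(y)-\phi(\bar y)|\le\frac12$ there. For the second, it follows from \eqref{takagi}, since $\tau\le2^{m+1}(1+L)\sigma$. So there is $\eta>0$ such that
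\begin{equation}\label{near}
\Psi(w)+\theta(w)\ge0\quad\text{if }|w-w_0|\le\eta .
\end{equation}
For arbitrary $w$, put $t:=|w-w_0|$. By \eqref{takagi} and the bounds $0\le\phi\le2$ and $\eps\le\frac14$, we have $\Psi(w)\ge-3t-\frac14\omega(t)-\tau(t)$. Using \eqref{rho} when $t\le2\rho$, and the choice of $\theta$ when $t>2\rho$, we obtain
\begin{equation}\label{far}
\Psi(w)+\theta(w)\ge-\tfrac12\,\omega(|w-w_0|)\quad\text{for all }w\in Q_m .
\end{equation}
Suppose $|\mu-\delta_{w_0}|\le\eta/4$. By \eqref{dirac}, the set of $w'$ with $|w'-w_0|\le\eta/2$ has measure at least $\frac12$. If $w'$ lies in this set and $|w-w_0|>\eta$, then $|w-w'|\ge\frac12|w-w_0|$. Concavity then gives $\omega(|w-w'|)\ge\frac12\omega(|w-w_0|)$. Counting these pairs in both orders,
$$
\iint\omega(|w-w'|)\,d\mu\,d\mu\ge\frac12\int_{|w-w_0|>\eta}\omega(|w-w_0|)\,d\mu .
$$
Together with \eqref{near} and \eqref{far}, this proves \eqref{goal}, and hence \eqref{local}.

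\smallbreak
\textit{Fifth step: conclusion.}
Let $\lip h\le L$ and $\|x^*\|\le L-\lip h$. By \eqref{local}, each of the above points $v$ is a local minimizer of $f+h-s-x^*$. The functional $s$ does not depend on $w_0$. As $w_0\to\bar w$, we have $v\to\xb$ by \eqref{dist}, and $f+h$ is continuous on $K$. Since $\del$ is closed, $s+x^*\in\del(f+h)(\xb)$. Outside $D$, the set $\del(f+h)(x)$ is empty by Proposition~\ref{steep}\,(c).
\end{proof}

When the space is large enough, the same construction handles every subdifferential, and the selection can have any growth that Theorem~\ref{positive} does not exclude.

\begin{theorem}[Optimality of the growth condition]\label{sharp}
Let $X$ be a Banach space containing an isomorphic copy of $C[0,1]$, and let $\Theta$ be a growth function with $\int_0^\infty dt/\Theta(t)<\infty$. There are a quadratic function $f$ on $X$, a dense subset $D$ of $\dom f$, a map $s:D\to X^*$ and a constant $C$ with the following property. For every subdifferential $\del$ and every nonexpansive $h:X\to\R$,
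$$
\dom\del(f+h)=\{x\in\dom f:|\nabla(f+h)|(x)<\infty\}=D,
$$
and for all $x\in D$,
$$
s(x)\in\del(f+h)(x),\qquad\|s(x)\|\le C\,\Theta\big(|\nabla(f+h)|(x)\big).
$$
Consequently, in such a space, Theorem~\ref{positive}\,{\rm(a)} holds for exactly those growth functions that satisfy \eqref{div}.
\end{theorem}

\begin{proof}
Convergence of the integral gives $\sum_{m\ge1}2^m/\Theta(2^{m-1}-1)<\infty$. So, for $\gamma>0$ small enough, the weights
$$
\lambda_0:=1,\qquad\lambda_m:=\gamma/\Theta(2^{m-1}-1)\quad(m\ge1)
$$
satisfy \eqref{weights}. Take $\omega_m(t):=t$ and $\Phi_m(y,r):=r$. Since $Z$ is separable, the Banach--Mazur theorem gives an isomorphic embedding $T:Z\to X$, which we scale so that $\|T\|\le1$. Let $f$ be given by \eqref{deff}. Changing one measure at a time in the double integral, we see that
\begin{equation}\label{three}
|q_j(x)-q_j(x')|\le3|x_j-x'_j|\quad(x,x'\in K).
\end{equation}

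Let $v\in D$, and let $m\ge1$ be the least integer with $v\in E_{m-1}$. Then $v_m=\delta_{w_0}$, where $w_0:=(v_{m-1},0)$. The function $\theta:=|\cdot-w_0|$ lies in the unit ball of $\Lip(Q_m)$, so $z\mapsto\la z_m,\theta\ra$ has norm at most $1/\lambda_m$ on $Z$. By the Hahn--Banach theorem and \eqref{dirac}, there is $s(v)\in X^*$ with
$$
\la s(v),x-v\ra=-4|x_m-v_m|\quad(x\in K),\qquad\|s(v)\|\le4\|T^{-1}\|/\lambda_m .
$$
Let $x\in K$. By \eqref{three} and \eqref{weights}, $f(R_mx)-f(v)\ge-3|x_m-v_m|$. By \eqref{dist}, $\|R_mx-v\|\le|x_m-v_m|$. Proposition~\ref{steep}\,(a) now gives
$$
f(x)-f(v)\ge\|x-R_mx\|-3|x_m-v_m|\ge\|x-v\|+\la s(v),x-v\ra .
$$
Hence $s(v)\in\del_{MR}(f+h)(v)$ for every nonexpansive $h$. In particular, $f+h$ has finite slope at $v$. The two descriptions of $D$ then follow from Proposition~\ref{steep}\,(b) and (c).

Next, $|\nabla(f+h)|(v)\ge2^{m-1}-1$. This is trivial for $m=1$. For $m\ge2$ it follows from Proposition~\ref{steep}\,(b), since $v\notin E_{m-2}$. So the bound on $\|s(v)\|$ holds with $C:=4\|T^{-1}\|/\gamma$.

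For the last assertion, take $h\in B_{X^*}$ nonconstant on $K$. Both $f$ and $g:=f+h$ belong to $\U(X)$ by Proposition~\ref{quad}. They share the selection $s$, and $f-g$ is not constant on $\dom f$.
\end{proof}

The next result shows that Theorem~\ref{everyspace} does not extend to the Fr\'echet subdifferential in any Asplund space. In particular, the hypothesis on $X$ in Theorem~\ref{sharp} cannot simply be dropped.

\begin{proposition}[The Fr\'echet subdifferential in Asplund spaces]\label{asplund}
Let $X$ be an Asplund space, and let $f\in\U(X)$ have a compact domain $K$ with more than one point. Then there is $x\in K$ with $\del_Ff(x)\ne\emptyset$ and $\del_F(f-\|\cdot-x\|)(x)=\emptyset$.
\end{proposition}

\begin{proof}
We may assume that $0\in K$. The closed span $Y$ of $K$ is separable, so $Y^*$ has a dense sequence $(p_j)$. If $p\in\del_F(f-\|\cdot-x\|)(x)$ and $\|p|_Y-p_j\|<\frac12$, then $x$ is a strict local minimizer of $f-p_j$ on $K$. A function on a separable metric space has at most countably many strict local minimizers. It therefore suffices to show that $\dom\del_Ff$ is uncountable.

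Choose $b\in K$ and $\ell\in X^*$ with $\la\ell,b\ra=2$. By compactness, the function
$$
\varphi(t):=\min\{f(x):\la\ell,x\ra=t\}
$$
is finite and lsc on $[0,1]$. Put $K':=\{x\in K:\la\ell,x\ra\le1\}$. At each $\xb\in K'$, apply Definition~\ref{class} in the direction $b-\xb$, and then pass to a finite cover of $K'$. This gives $C\ge0$ such that each $x\in K'$ has a direction $u_x$, of the form $b-\xb+\alpha(\xb-x)$, with $\la\ell,u_x\ra\ge\frac12$ and $f^r(x;u_x)\le C$.

Taking for $x$ a point that realizes $\varphi(t)$, we get $\varphi^r(t;1)\le2C$ on $[0,1{[}$. By the mean value inequality \cite[Proposition 1]{Las17}, the function $\varphi(t)-2Ct$ is nonincreasing. So $\varphi$ is differentiable at almost every $t\in{]}0,1{[}$. If $x$ realizes $\varphi(t)$ for such a $t$, then $f\ge\varphi\circ\ell$ near $x$, with equality at $x$. Hence $\varphi'(t)\ell\in\del_Ff(x)$. Distinct values of $t$ give distinct points $x$.
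\end{proof}

\begin{remark}
(a) In Theorems~\ref{everyspace} and~\ref{sharp}, $f$ is nonnegative and vanishes on the arc $E_0$. For $a\in E_0$, the function $f+\|\cdot-a\|$ has $a$ as its only minimizer. By Proposition~\ref{quad} and \cite[Theorem 11]{Las17}, it is determined on $K$ by its Clarke subdifferential. Yet all these functions have the same selection, so the values of that selection cannot locate the minimizer.

(b) Every point of $D$ is an extreme point of $K$, because its coordinates are eventually Dirac measures. Thus $D$ contains no segment, and the results of \cite{Koc10,BMR10,HM12,GN18} do not apply.

(c) In a Hilbert space, no lsc convex function $f$ with a nontrivial domain behaves as in Theorem~\ref{everyspace}. The classical argument is as follows. Two points of $\dom\del f$ are joined by the image $x(\cdot)$ of a segment under the proximal map, and both $x$ and $f\circ x$ are Lipschitz. For almost every $t$, all elements of $\del f(x(t))$ take the value $(f\circ x)'(t)$ on $x'(t)$. So $\del f(x(t))$ is nonempty and lies in a hyperplane for almost every $t$ with $x'(t)\ne0$.

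(d) Theorem~\ref{everyspace} gives no bound on $\|s_L\|$. We do not know whether \eqref{div} is also the exact growth condition in Hilbert spaces.
\end{remark}

\end{document}
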